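# Admissibility and Minimaxity of Compliance Weighting in Fuzzy Regression Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fuzzy regression discontinuity design with covariates, the Compliance-Weighted LATE (CWLATE) averages cell effects using squared first stages. These weights must be estimated, which adds variance when effects differ across cells. We count this cost and compare the CWLATE with every smooth rule that turns first stages into weights. With homoskedastic errors and exchangeable effects, the CWLATE is admissible if and only if the first stage is weak enough for any single cell to account for all of it. Otherwise, another rule is more precise at every first stage. With many cells, however, the attainable gain is of second order. If first-stage strength is at least $1/K$ of its maximum, the minimax normalized variance lies below that of the CWLATE by $(c+o(1))/\log^2K$. We find $c$ and rules that attain it, also under arbitrary heteroskedasticity with bounded heterogeneity. A further bound covers outcome-dependent weights.

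## 1 Introduction

A fuzzy Regression Discontinuity Design (RDD) with covariates identifies many weighted averages of conditional local average treatment effects (WLATEs). Caetano, Caetano and Escanciano (2026), henceforth CCE, characterize this class. They call the CWLATE its easiest member to estimate, because its "instrument" has maximal correlation with the first stage. That criterion does not involve treatment effects. Yet in CCE's simulations with equal first stages, effect heterogeneity alone raises the mean squared error (MSE) of the CWLATE estimator from 0.08 to 3.09, three times that of the covariate-adjusted RDD estimator. The reason is that the instrument is estimated, and errors in the weights matter when cells have different effects. Two questions follow: (i) once this cost is counted, is some other WLATE uniformly easier to estimate, and (ii) if so, by how much?

Both questions concern *weighting rules*, that is, maps from first stages to weights. At a single design the cost can be removed by making the weights locally constant. It cannot be removed everywhere, because identification forces a cell's weight to vanish with its first stage. Choosing a rule means choosing where to pay.

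Our first result is an exact admissibility threshold, valid for any number of cells. With homoskedastic errors and exchangeable effects, the CWLATE can be uniformly improved if and only if first-stage strength exceeds what the smallest cell could supply alone.

Our main result measures the improvement. We obtain the minimax variance over all rules to second order, with the exact constant, under this benchmark and under a worst-case criterion that allows arbitrary heteroskedasticity. Its leading term is the variance of the CWLATE. The correction has order $1/\log^2K$, where $K$ bounds how concentrated compliance can be. A third result, under a different measure of heterogeneity, shows that outcome-dependent weights remove less than 13% of the worst-case cost once there are three cells.

Optimal weights are well understood when they are treated as known or effects are constant. See Joffe and Brensinger (2003), Coussens and Spiess (2021) and Abadie, Gu and Shen (2024) for instrumental variables, and Crump et al. (2006) and Goldsmith-Pinkham, Hull and Kolesár (2024) for unconfoundedness. Coussens and Spiess avoid the cost by letting the estimand vary with the sample. The additional variance term for a *given* rule is also known (Crump et al., 2006; Lee, 2018; Evdokimov and Kolesár, 2018). Closest to us, Chow and Kasahara (2026) show that plug-in estimation is efficient for a given map from distributions to weights. We optimize over the map, a problem for which we know of no earlier admissibility or minimax result.

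The proofs adapt tools developed for comparing estimators to a comparison of estimands. Our risk identity resembles that of Stein (1981), and the admissibility argument follows Blyth (1951) and Brown (1971). The squared-sine prior and the tangent correction come from the bounded normal mean problem (Levit, 1980; Bickel, 1981). The lower bound integrates by parts as in the van Trees inequality (Gill and Levit, 1995). The third result uses the idea of a least informative distribution (Huber, 1981).

Throughout, we compare first-order asymptotic variances at a common bandwidth, with the cells held fixed as the sample grows. Smoothing bias and small-cell bias are outside the analysis.

Section 2 defines rules and their risks. Section 3 states the results. Section 4 checks the variance formula against CCE's simulations, and Section 5 concludes. Proofs are in the Appendix.

## 2 WLATEs with Estimated Weights

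### 2.1 Model Setup

We observe an outcome $Y_i$, a binary treatment $X_i$, a running variable $Z_i$ and a covariate $W_i\in\{w_1,\dots,w_m\}$, with $m\ge2$. The cell probabilities $p_j>0$ are treated as known, since they are estimable faster than any discontinuity. Let $\delta_j$ and $\beta_j$ be the first-stage discontinuity and the conditional LATE in cell $j$. Under CCE's identifying assumptions, the reduced-form discontinuity is $\beta_j\delta_j$ (their Theorem 2.1). Write $\hat\delta_{X,j}$ and $\hat\delta_{Y,j}$ for the estimated discontinuities at bandwidth $h_n$.

**Assumption 1 (Cell Estimators).** *The vectors $\sqrt{nh_np_j}\,(\hat\delta_{Y,j}-\beta_j\hat\delta_{X,j},\ \hat\delta_{X,j}-\delta_j)$, $j=1,\dots,m$, converge jointly to independent centered normal vectors with standard deviations $(\sigma_j,v_j)$ and correlations $\rho_j$.*

This is the usual limit for undersmoothed or bias-corrected local polynomials (CCE, Appendix C). Define first-stage *strength* and the CWLATE weights by

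$$S(\delta)=\sum_jp_j\delta_j^2,\qquad \mu_j(\delta)=\frac{p_j\delta_j^2}{S(\delta)}.$$

### 2.2 Weighting Rules and Their Risk

A *rule* is a continuous map $\omega$ from $\mathbb R^m\setminus\{0\}$ to the probability simplex, continuously differentiable where all $\delta_j\ne0$, with $\omega_j(\delta)=0$ whenever $\delta_j=0$. The last condition is required for identification. Rules may treat cells asymmetrically, and each weight may depend on all first stages. The CWLATE is the rule $\omega=\mu$.

The estimand is $\sum_j\omega_j(\delta)\beta_j$, and its plug-in estimator is $\sum_j\omega_j(\hat\delta_X)\hat\delta_{Y,j}/\hat\delta_{X,j}$. When all $\delta_j\neq0$, the delta method gives the asymptotic variance

$$V=\sum_j\frac{\sigma_j^2u_j^2+2\rho_j\sigma_jv_ju_jg_j+v_j^2g_j^2}{p_j},\qquad u_j=\frac{\omega_j}{\delta_j},\quad g_j=\sum_k\beta_k\frac{\partial\omega_k}{\partial\delta_j}.\tag{1}$$

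The terms involving $g_j$ are the cost of estimating the weights. If they are ignored and $\sigma_j\equiv\sigma$, the smallest variance is $\sigma^2/S$, attained by the CWLATE. We therefore measure precision by $S\cdot V$.

Fix $\sigma,v,s>0$ and put $\tau=vs$. We use two criteria.

- The *average risk* $R_A(\omega,\delta)$ is the expectation of $S\cdot V$ when $\sigma_j=\sigma$, $v_j=v$, the $\rho_j$ are fixed, and the $\beta_j$ are uncorrelated with a common mean and variance $s^2$.
- The *worst-case risk* $R_W(\omega,\delta)$ is the maximum of $S\cdot V$ over $\sigma_j\le\sigma$, $v_j\le v$, $|\rho_j|\le1$ and $\max_j\beta_j-\min_j\beta_j\le2s$.

First stages satisfy $|\delta_j|\le\bar\delta$ for a known $\bar\delta\le1$. A binary treatment also restricts these parameters jointly. This cannot affect our upper bounds, and Appendix B realizes the parameter values used in the lower bounds by actual fuzzy RDDs when $\bar\delta$ is small.

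Write $D_j=\delta_j\,\partial/\partial\delta_j$, and let $e$ range over $\{-1,1\}^m$.

**Lemma 2.1 (Risk Formulas).** *(a) For every rule,*

$$R_A=\sum_j\frac{\sigma^2\omega_j^2+\tau^2\sum_k(D_j\omega_k)^2}{\mu_j},\qquad R_W=\max_e\sum_j\frac{\big(\sigma\omega_j+\tau|\sum_ke_kD_j\omega_k|\big)^2}{\mu_j}.$$

*(b) For the CWLATE,*

$$R_A=\sigma^2+4\tau^2\Big(1-\sum_j\mu_j^2\Big),\qquad R_W=(\sigma+2\tau)^2-4\tau(\sigma+\tau)\min_e\Big(\sum_j\mu_je_j\Big)^2.$$

*(c) If $\omega=\mu+\eta$ is invariant to positive rescalings of $\delta$, then*

$$R_A(\omega,\delta)-R_A(\mu,\delta)=4\tau^2\sum_jD_j\eta_j+\sum_j\frac{\sigma^2\eta_j^2+\tau^2\sum_k(D_j\eta_k)^2}{\mu_j}.\tag{2}$$

### 2.3 Examples

**Example 2.1 (Unconditional LATE).** Take $\omega_j\propto p_j|\delta_j|$. When all first stages are equal, these weights coincide with $\mu$ but respond half as much to $\delta$. Hence $R_A=\sigma^2+\tau^2(1-\sum_j\mu_j^2)$, with one quarter of the CWLATE's cost. In general, the first term of $R_A$ is $\sigma^2S/(\sum_jp_j|\delta_j|)^2$. It is close to $K\sigma^2$ when compliance is spread evenly over a population share $1/K$ and is negligible elsewhere.

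**Example 2.2 (Angular Weights).** With two cells, take $\omega_2=(2/\pi)\arctan\sqrt{\mu_2/\mu_1}$. The cost term in $R_A$ is $8\tau^2/\pi^2$ at every $\delta$, while that of the CWLATE reaches $2\tau^2$. When $\sigma/\tau$ is small, this rule lowers the maximum risk by about 59%.

## 3 Optimality of the CWLATE

### 3.1 Admissibility

For $0<S_0<\bar\delta^2$, let $\mathcal D(S_0)$ be the set of $\delta$ with $0<|\delta_j|\le\bar\delta$ for all $j$ and $S(\delta)=S_0$.

**Theorem 3.1 (Admissibility Threshold).** *(a) Suppose $S_0\le\bar\delta^2\min_jp_j$. If $R_A(\omega,\cdot)\le R_A(\mu,\cdot)$ on $\mathcal D(S_0)$, then $\omega=\mu$ on $\mathcal D(S_0)$.*

*(b) Suppose $S_0>\bar\delta^2\min_jp_j$. Then some rule satisfies $R_A(\omega,\delta)<R_A(\mu,\delta)$ for every $\delta$ with $0<|\delta_j|\le\bar\delta$ for all $j$ and $S(\delta)\ge S_0$.*

Identity (2) has the form that produces the Stein effect in three or more dimensions. Part (a) shows that adding cells does not by itself produce one here. What permits an improvement is the knowledge that some cell cannot carry the whole first stage. With hundreds of cells and a sizable first stage, as in CCE's application, case (b) is the relevant one.

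### 3.2 Minimaxity

To measure the possible improvement, let

$$\mathcal D_K=\{\delta:\ 0<|\delta_j|\le\bar\delta\text{ for all }j,\ S(\delta)\ge\bar\delta^2/K\}.$$

Define $M_A(K)=\inf_\omega\sup_{\delta\in\mathcal D_K}R_A(\omega,\delta)$, and define $M_W(K)$ likewise. The rules may depend on $p,\sigma,\tau,\bar\delta$ and $K$.

**Theorem 3.2 (Second-Order Minimax Risk).** *As $K\to\infty$, uniformly over $m$ and $p$ with $\max_jp_j\le1/K$,*

$$M_W(K)=(\sigma+2\tau)^2-\frac{16\pi^2\tau^2+o(1)}{\log^2K},$$

$$M_A(K)=\sigma^2+4\tau^2-\frac{64\pi^2\tau^4+o(1)}{(\sigma^2+4\tau^2)\log^2K}.$$

*The upper bounds hold for every $p$. The lower bounds hold even if all first stages are known to be positive.*

Both expansions have the form $\kappa^2-(16\pi^2\gamma^2+o(1))/\log^2K$, where

$$(\kappa,\gamma)=(\sigma+2\tau,\ \tau)\ \text{ for }R_W,\qquad(\kappa,\gamma)=\big(\sqrt{\sigma^2+4\tau^2},\ 2\tau^2/\kappa\big)\ \text{ for }R_A.\tag{3}$$

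By Lemma 2.1(b), the risk of the CWLATE lies between $\kappa^2-O(\max_j\mu_j)$ and $\kappa^2$. It is thus asymptotically minimax under both criteria, without knowledge of $\sigma$, $\tau$ or $K$. The large savings in Examples 2.1 and 2.2 cannot be made uniform. With $m$ equally likely cells and no restriction on strength, the theorem holds with $K=m$. Indeed, every $\delta$ can then be rescaled into $\mathcal D_m$, and the rule below is scale invariant.

The second-order gain comes from flattening the CWLATE weights slightly. Fix $\theta\in(0,\pi)$. Let $\Psi$ be a bounded $C^1$ function with bounded derivative such that

$$\Psi(y)=-\frac{2\gamma\theta}{\kappa}\tan\big(\theta(y-\tfrac12)\big)$$

on a neighborhood of $[0,1]$. Put $T=\frac12\log K$, $z_j=\log(|\delta_j|/\sqrt S)$, $\Psi_j=\Psi(z_j/T)$ and $\bar\Psi=\sum_j\mu_j\Psi_j$. Define

$$\omega_j^*=\mu_jr_j,\qquad r_j=1+\Big(\frac1T-\frac{2\bar\Psi}{T^2}\Big)(\Psi_j-\bar\Psi).\tag{4}$$

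In CCE's terms, this is the WLATE with instrument $b(w_j)=\delta_jr_j$. It attains the expansion with $\theta$ in place of $\pi$, so letting $\theta\uparrow\pi$ slowly attains the constant. The term $2\bar\Psi/T^2$ protects against effects that are correlated with compliance. If $\max_jp_j=o(1/(K\log^2K))$, then $\max_j\mu_j=o(1/\log^2K)$ on $\mathcal D_K$. In that case, for large $K$, $\omega^*$ improves on the CWLATE at every design in $\mathcal D_K$.

### 3.3 Outcome-Dependent Weights

WLATE weights may also depend on the reduced forms. Call $\Theta(\delta,\beta)$ an *estimand* if it:

- is continuous for $\delta\ne0$, and $C^1$ where all $\delta_j\ne0$;
- lies between $\min_j\beta_j$ and $\max_j\beta_j$;
- does not depend on $\beta_j$ when $\delta_j=0$.

Its plug-in variance is (1) with $u_j=\delta_j^{-1}\partial\Theta/\partial\beta_j$ and $g_j=\partial\Theta/\partial\delta_j$.

Let $\mathcal C$ be the class of designs with $0<|\delta_j|\le\bar\delta$, $\sigma_j=\sigma$, $v_j=v$, a common correlation $\rho_j=\rho$, and

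$$\sum_j\mu_j(\beta_j-\beta_{CW})^2\le s^2,\qquad\beta_{CW}=\sum_j\mu_j\beta_j.$$

The strength, the value of $\rho$ and the common level of the effects are unrestricted. Let $I_m$ be the Fisher information for location of a sum of $m$ independent uniform variables on $[0,1]$, and put $J_m=mI_m/12$.

**Theorem 3.3 (Arbitrary Estimands).** *The CWLATE has $\sup_{\mathcal C}S\cdot V=\sigma^2+4\tau^2$. If $m\ge3$, every estimand has*

$$\sup_{\mathcal C}S\cdot V\ \ge\ \sigma^2+\frac{4\tau^2}{J_m}.$$

*Moreover, $J_m\le J_3=\frac{\sqrt3}{2}\log(2+\sqrt3)<1.141$, and $J_m\to1$.*

## 4 Comparison with Monte Carlo Evidence

We compare (1) with the simulations reported by CCE. In their design with $\alpha_{DW}=0$, two equally likely cells have effects $2\pm\beta_{XW}$. In both cells, take-up rises from $\Phi(-1)$ to $\Phi(0.2)$ at the cutoff, and the outcome error has variance 2. Up to a common factor, $\sigma^2=4$ and $v^2=0.377$.

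At a fixed bandwidth, (1) therefore predicts that heterogeneity multiplies the variance of the CWLATE estimator by $1+0.377\beta_{XW}^2$.

**Table 1: The Cost of Estimated Weights**

| $\beta_{XW}$ | 0 | 2 | 5 | 10 |
|---|---|---|---|---|
| Reported MSE | 0.08 | 0.20 | 0.81 | 3.09 |
| Ratio to first column | 1 | 2.5 | 10.1 | 38.6 |
| Ratio predicted by (1) | 1 | 2.5 | 10.4 | 38.7 |

*Note: MSEs are from CCE's Tables 2 and D.1 for $n=5000$, where they are rounded to two decimals.*

The agreement is close. In these designs, estimating the weights accounts for about 60% to 97% of the MSE, so the cost studied here can be the main source of error.

## 5 Conclusions

Once its weights are estimated, the CWLATE is no longer uniformly the easiest WLATE to estimate. Under the average risk, it can be improved at every first stage as soon as the smallest cell cannot account for the design's strength. Even so, it remains minimax to first order when compliance may be concentrated among many cells. The best uniform gain has order $1/\log^2K$, and (4) attains its constant.

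These results give a variance-based justification for CCE's recommendation that allows for heterogeneous effects. They also indicate where other weights can help: with few cells, or when compliance is known to be evenly spread. We have not determined the exact minimax rule for a fixed $K$, and the expansion should not be read as a numerical approximation for small $K$.

# Appendix

## A Proofs

For a vector $f$, write $\langle f\rangle=\sum_j\mu_jf_j$ and $\tilde f=f-\langle f\rangle$. Products of vectors are coordinatewise. We repeatedly use

$$D_j\mu_k=2\mu_j(1\{j=k\}-\mu_k),\qquad\text{so that}\qquad D_j\langle f\rangle=2\mu_j\tilde f_j\ \text{ for fixed }f.\tag{5}$$

### Proof of Lemma 2.1

**(a)** Since $\sum_kD_j\omega_k=0$, adding a constant to $\beta$ leaves $g_j$ unchanged. Also $S/p_j=\delta_j^2/\mu_j$. For $R_A$, the variable $\delta_jg_j$ has mean zero and variance $s^2\sum_k(D_j\omega_k)^2$, which gives the formula.

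For $R_W$, maximizing the $j$th numerator in (1) over $(\sigma_j,v_j,\rho_j)$ gives $(\sigma|u_j|+v|g_j|)^2$. The resulting sum is convex in $\beta\in[-s,s]^m$, so it is maximized at a vertex.

**(b)** By (5), $\sum_k(D_j\mu_k)^2=4\mu_j^2(1-2\mu_j+\sum_k\mu_k^2)$ and $\sum_ke_kD_j\mu_k=2\mu_j\tilde e_j$. Substitute in (a) and use $\langle|\tilde e|\rangle=\langle\tilde e^2\rangle=1-\langle e\rangle^2$.

**(c)** Expand the squares in (a). The cross term in $\sigma^2$ is $2\sigma^2\sum_j\eta_j=0$. By (5), the other cross term is

$$4\tau^2\Big(\sum_jD_j\eta_j-\sum_k\mu_k\sum_jD_j\eta_k\Big).$$

Scale invariance gives $\sum_jD_j\eta_k=0$. ∎

### Proof of Theorem 3.1

**(a)** Fix an orthant and put $x_j=\sqrt{p_j}|\delta_j|$. The hypothesis on $S_0$ makes $|\delta_j|\le\bar\delta$ automatic on the sphere $\|x\|^2=S_0$.

The cost term in $R_A$ equals $\tau^2\|x\|^2\sum_k\|\nabla_x\omega_k\|^2$. Replace $\omega(\delta)$ by $\omega(\delta\sqrt{S_0/S(\delta)})$. On the sphere, this preserves the weights and removes the radial component of each gradient, so it does not increase the risk. We may therefore assume that $\omega=\mu+\eta$ is scale invariant. Then (2) gives, throughout the orthant,

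$$\sigma^2\sum_j\frac{\eta_j^2}{\mu_j}\le-4\tau^2\sum_jD_j\eta_j.\tag{6}$$

Let $t_j=\log x_j$. Scale-invariant functions are functions of $y=(t_j-t_m)_{j<m}\in\mathbb R^{m-1}$, and each $D_j$ is a constant-coefficient derivative in $y$. Take a compactly supported Lipschitz function $f(y)$. Multiply (6) by $f^2$, integrate by parts and apply Cauchy–Schwarz to obtain

$$\int f^2\sum_j\frac{\eta_j^2}{\mu_j}\,dy\le\frac{64\tau^4}{\sigma^4}\int\sum_j\mu_j(D_jf)^2\,dy.\tag{7}$$

Order the coordinates as $t_{(1)}\ge\dots\ge t_{(m)}$ and let $d_k=t_{(k)}-t_{(k+1)}$. Choose

$$f=\prod_{k=1}^{m-1}(1-d_k/L_k)_+,\qquad L_k=L^{2^{m-1-k}}.$$

The coordinate of rank $i$ enters only $d_{i-1}$ and $d_i$. Also, $\mu_{(k+1)}\le\mu_{(k)}\le\exp\{-2(d_1+\dots+d_{k-1})\}$. Almost everywhere on the support of $f$, therefore,

$$\sum_j\mu_j(D_jf)^2\le4\sum_{k=1}^{m-1}L_k^{-2}\exp\{-2(d_1+\dots+d_{k-1})\}.$$

For each of the $m!$ orderings, the map $y\mapsto d$ has unit Jacobian. The integral on the right of (7) is thus at most

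$$4\,m!\sum_{k=1}^{m-1}L_k^{-1}\prod_{l>k}L_l=\frac{4\,m!\,(m-1)}{L}.$$

As $L\to\infty$, $f\to1$ pointwise. Fatou's lemma and continuity give $\eta=0$.

**(b)** Let cell 1 be the smallest. On the stated designs, $\mu_1\le c:=\bar\delta^2p_1/S_0<1$. Let $\zeta\ge0$ be a $C^1$ function on $[0,1]$ that equals $u/(1-u)$ for $u\le c$ and vanishes near 1. Put $\nu_k=\mu_k/(1-\mu_1)$ for $k\ge2$, and set

$$\eta_1=-\varepsilon\zeta(\mu_1),\qquad\eta_k=\varepsilon\zeta(\mu_1)\nu_k\quad(k\ge2).$$

For small $\varepsilon>0$, $\mu+\eta$ is a scale-invariant rule.

Where $\mu_1\le c$, we have $D_1\zeta=2\zeta$ and $D_1\nu_k=0$. For $j,k\ge2$, we have $D_j\zeta=-2\zeta\nu_j$ and $D_j\nu_k=2\nu_j(1\{j=k\}-\nu_k)$. Hence

$$\sum_jD_j\eta_j=-4\varepsilon\zeta\sum_{k\ge2}\nu_k^2\le-\frac{4\varepsilon\zeta}{m-1}.$$

The same formulas bound $|\eta_j|+\sum_k|D_j\eta_k|$ by a constant multiple of $\varepsilon\zeta$ for $j=1$, and of $\varepsilon\zeta\nu_j$ for $j\ge2$. The last sum in (2) is therefore at most

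$$C\varepsilon^2\zeta^2\Big(\frac1{\mu_1}+\frac1{1-\mu_1}\Big)\le\frac{C\varepsilon^2\zeta}{(1-c)^2},$$

where $C$ depends only on $\sigma$ and $\tau$. Since $\zeta>0$ on the stated designs, one sufficiently small $\varepsilon$ makes (2) negative on all of them. ∎

### Proof of Theorem 3.2

Let $R$ denote either risk, with $(\kappa,\gamma)$ as in (3), and put $a=\kappa-2\gamma>0$. Thus $a=\sigma$ for $R_W$ and $a=\sigma^2/\kappa$ for $R_A$. Constants below depend only on $\sigma$, $\tau$ and, in the upper bound, $\Psi$.

**Upper bound.** The weights (4) sum to one. For large $K$ they define a rule, because $\Psi$ is bounded. Write $\alpha=T^{-1}-2T^{-2}\bar\Psi$, so that $r=1+\alpha\tilde\Psi$ and

$$\langle r^2\rangle=1+T^{-2}\langle\tilde\Psi^2\rangle+O(T^{-3}).\tag{8}$$

For a sign vector $e$, let $G_j=\mu_j^{-1}\sum_ke_kD_j\omega_k^*$. Both risks satisfy

$$R\le\kappa\max_e\Big\{a\langle r^2\rangle+\frac\gamma2\langle G^2\rangle\Big\}.\tag{9}$$

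For $R_A$, this holds because $R_A$ is the average of $\sigma^2\langle r^2\rangle+\tau^2\langle G^2\rangle$ over all $e$. For $R_W$, it follows from $(\sigma r+\tau|G|)^2\le(\sigma+2\tau)(\sigma r^2+\tau G^2/2)$.

Fix $e$ and put $b=\langle e\rangle$, $c=\langle\tilde e\tilde\Psi\rangle$ and $\Psi_j'=\Psi'(z_j/T)$. Then $\sum_ke_k\omega_k^*=b+\alpha c$. By (5) and $D_jz_k=1\{j=k\}-\mu_j$,

$$\begin{aligned}
D_jb&=2\mu_j\tilde e_j,\\
D_jc&=2\mu_j(\tilde e_j\tilde\Psi_j-c)+T^{-1}\mu_j\big(\tilde e_j\Psi_j'-\langle\tilde e\Psi'\rangle\big),\\
D_j\alpha&=-4T^{-2}\mu_j\big(\tilde\Psi_j+O(T^{-1})\big).
\end{aligned}$$

It follows that, uniformly in the coordinates,

$$G=2(\tilde er-\alpha c)+T^{-2}\big(\tilde e\Psi'-\langle\tilde e\Psi'\rangle-4c\tilde\Psi\big)+O(T^{-3}).$$

Square this expression and use $\langle\tilde er\rangle=\alpha c$:

$$\tfrac14\langle G^2\rangle=\langle\tilde e^2\rangle+2\alpha\langle\tilde e^2\tilde\Psi\rangle+T^{-2}\langle\tilde e^2(\tilde\Psi^2+\Psi')\rangle-5c^2T^{-2}+O(T^{-3}).$$

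Since $\tilde e^2=1-b^2-2b\tilde e$, the right side equals

$$1+T^{-2}\langle\tilde\Psi^2+\Psi'\rangle-\Big(b^2+\frac{4bc}T+\frac{5c^2}{T^2}\Big)+O\big(|b|T^{-2}+T^{-3}\big).$$

The quadratic form in parentheses is at least $b^2/5$. It absorbs the $O(|b|T^{-2})$ term at a cost of $O(T^{-4})$. Combining this with (8), (9) and $\langle\tilde\Psi^2\rangle\le\langle\Psi^2\rangle$ gives

$$R\le\kappa^2+T^{-2}\langle\kappa^2\Psi^2+2\kappa\gamma\Psi'\rangle+O(T^{-3}).$$

By construction, $\kappa^2\Psi^2+2\kappa\gamma\Psi'=-4\gamma^2\theta^2$ on $[-\epsilon,1]$ for some $\epsilon>0$. On $\mathcal D_K$, every $z_j\le T$. Since $\mu_j=p_j\exp(2z_j)$, the cells with $z_j<-\epsilon T$ have total $\mu$-weight at most $\exp(-2\epsilon T)$. Therefore

$$\sup_{\mathcal D_K}R(\omega^*,\cdot)\le\kappa^2-\frac{16\gamma^2\theta^2}{\log^2K}+O(T^{-3}).$$

As $\theta<\pi$ is arbitrary, the upper bound follows.

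**Lower bound.** Fix a rule with $M:=\sup_{\mathcal D_K}R<\infty$.

*Step 1: reduction to own derivatives.* Put $N_j=a\omega_j+\gamma D_j\omega_j$. Then

$$R\ge\sum_jN_j^2/\mu_j.\tag{10}$$

For $R_A$, Cauchy–Schwarz gives $N_j^2\le\sigma^2\omega_j^2+\tau^2(D_j\omega_j)^2$. For $R_W$, replace $|\sum_ke_kD_j\omega_k|$ by $e_j\sum_ke_kD_j\omega_k$, which cannot increase the square. Then average over $e$ and apply Jensen's inequality.

*Step 2: a least favorable profile.* Redefine $T$ by $e^{2T}=K/\log^9K$, so that $T\sim\frac12\log K$. Let $q=\kappa/\gamma>2$ and $\varphi_0=\sin^2(2\pi/T)$. Define the continuous function

$$\varphi(t)=\begin{cases}\varphi_0e^{q(t-2)}(2-e^{t-2}),&t\le2,\\ \sin^2(\pi t/T),&2\le t\le T.\end{cases}$$

Put $\ell=\varphi-\varphi'/q$ and $\lambda=\varphi/\ell$.

For $t<2$, we have $\ell=\varphi_0e^{(q+1)(t-2)}/q>0$ and $\lambda\le2qe^{2-t}$. For $2<t<T$, we have $\varphi'/\varphi=(2\pi/T)\cot(\pi t/T)\le2/t$, so $\ell>0$ and $\lambda\le1+2/t$. In particular, $\lambda(t)e^{2t}\le Ce^{2T}$ for all $t<T$.

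Since $\int\varphi'=0$, we have $\int\ell=\int\varphi=T/2+O(T^{-2})$. Writing $\varphi=\ell+\varphi'/q$ gives

$$Q:=\frac{\int\varphi^2/\ell}{\int\ell}=1+\frac{\int\varphi'^2/\ell}{q^2\int\ell}.$$

The region $t<2$ contributes $O(\varphi_0)=O(T^{-2})$ to $\int\varphi'^2/\ell$. On $(2,T)$, the integrand is $(4\pi^2/T^2)\cos^2(\pi t/T)\lambda(t)$, whose integral is at most $(4\pi^2/T^2)(T/2+2\log T)$. Hence

$$1\le Q\le1+\frac{4\pi^2}{q^2T^2}+O(T^{-3}\log T).\tag{11}$$

*Step 3: the prior.* Draw $t_1,\dots,t_m$ independently from the density on $(-\infty,T)$ proportional to $e^{-2t}\ell(t)$. Set $\delta_j=\bar\delta e^{t_j-T}>0$ and $U=\sum_jp_je^{2t_j}$. Then $D_j=\partial/\partial t_j$ and $\mu_j=p_je^{2t_j}/U$.

The integral $\int e^{-2t}\ell$ is bounded in $T$, so $\bar U:=\mathbb EU=\int\ell\big/\int e^{-2t}\ell\to\infty$. With $\lambda_j=\lambda(t_j)$, we also have

$$\mathbb E\sum_jp_je^{2t_j}\lambda_j^2=Q\bar U.\tag{12}$$

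Let $\chi=\chi_0(U/\bar U)$, where $\chi_0$ is $C^1$, equals 0 below $1-2T^{-3}$, equals 1 above $1-T^{-3}$, and satisfies $0\le\chi_0'\le2T^3$. For large $K$, $\chi>0$ implies $U\ge1$. In that case $S\ge\bar\delta^2e^{-2T}$, so $\delta\in\mathcal D_K$.

Our choice of $T$ gives $e^{2T}\max_jp_j=O(T^{-9})$. Since $\operatorname{Var}U\le\bar Ue^{2T}\max_jp_j$, Chebyshev's inequality yields

$$\mathbb E\chi\ge1-O(T^{-3}).\tag{13}$$

Moreover, uniformly in $j$,

$$0\le\lambda_jD_j\chi\le\frac{4T^3p_j\lambda_je^{2t_j}}{\bar U}=O(T^{-6}).\tag{14}$$

*Step 4: integration by parts.* The identity $\gamma(\varphi'-2\varphi)=a\varphi-\kappa\ell$ gives

$$D_j\big\{\gamma e^{-2t_j}\varphi(t_j)\chi\omega_j\big\}=e^{-2t_j}\ell(t_j)\big\{\chi\lambda_jN_j+\gamma\omega_j\lambda_jD_j\chi-\kappa\chi\omega_j\big\}.$$

The function differentiated on the left vanishes at $t_j=T$. It also vanishes as $t_j\to-\infty$, because $q>2$. Each term on the right is integrable, since $\mathbb E\lambda_j<\infty$ and, by (10), $|N_j|\le\sqrt M$ where $\chi>0$.

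Integrate and sum over $j$. Using $\sum_j\omega_j=1$, (13) and (14), we obtain

$$\kappa-O(T^{-3})\le\mathbb E\Big[\chi\sum_j\lambda_jN_j\Big]\le\sqrt M\ \mathbb E\Big[\chi\Big(\sum_j\mu_j\lambda_j^2\Big)^{1/2}\Big]\le\Big(\frac{MQ}{1-2T^{-3}}\Big)^{1/2}.$$

The middle inequality is Cauchy–Schwarz with (10). The last uses Jensen's inequality, (12), and $U\ge(1-2T^{-3})\bar U$ where $\chi>0$. By (11),

$$M\ge\kappa^2-\frac{4\pi^2\gamma^2}{T^2}-O(T^{-3}\log T)=\kappa^2-\frac{16\pi^2\gamma^2+o(1)}{\log^2K}.$$

Only positive first stages were used. ∎

### Proof of Theorem 3.3

For the CWLATE, (1) and (5) give $S\cdot V=\sigma^2+4v^2\langle\tilde\beta^2\rangle$. The term in $\rho$ vanishes because $\langle\tilde\beta\rangle=0$. This proves the first claim.

For the second, let $B$ be the density of a sum of $m\ge3$ uniforms. It is $C^1$ and positive exactly on $(0,m)$. Its Fourier transform has zeros of order $m$ at the nonzero multiples of $2\pi$. By Poisson summation, for every $t$ the numbers $B(t-k)$ form a probability distribution on $k\in\mathbb Z$ with variance $m/12$.

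For noninteger $t$, let $k_j(t)$ be the integer in $(t-m,t)$ congruent to $j$ modulo $m$. Put $S=\bar\delta^2\min_jp_j$ and $d=s\sqrt{12/m}$, and fix $c>0$. Consider the path of designs

$$\delta_j(t)=\sqrt{S\,B(t-k_j(t))/p_j},\qquad\beta_j(t)=d\,k_j(t)+ct,\qquad\rho=0.$$

Along it, $\mu_j=B(t-k_j)$ and $\langle\tilde\beta^2\rangle=s^2$, so the path lies in $\mathcal C$. At an integer $t$, one $\beta_j$ jumps, and its first stage is zero there. Thus $\Theta$ extends continuously along the path. Since $\Theta$ lies between the extreme effects, $\Theta(t)=(c+d)t+O(1)$.

Let $M=\sup_{\mathcal C}S\cdot V$. Between integers, Cauchy–Schwarz gives

$$\dot\Theta=\sum_j(c\,\delta_ju_j+\dot\delta_jg_j)\le\sqrt M\Big(\frac{c^2}{\sigma^2}+\frac1{4v^2}\sum_j\frac{B'(t-k_j)^2}{B(t-k_j)}\Big)^{1/2}.$$

The last sum integrates to $I_m$ over each unit interval. Integrate over $[0,N]$, apply Jensen's inequality and let $N\to\infty$:

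$$(c+d)^2\le M\Big(\frac{c^2}{\sigma^2}+\frac{I_m}{4v^2}\Big).$$

Taking $c=\sigma^2I_m/(4v^2d)$ gives $M\ge\sigma^2+4v^2d^2/I_m=\sigma^2+4\tau^2/J_m$.

For $m=3$, each of the two outer pieces of $B$ contributes 2 to $I_3$, so

$$I_3=4+\int_{-1/2}^{1/2}\frac{4u^2}{3/4-u^2}\,du=2\sqrt3\log(2+\sqrt3).$$

Finally, consider sums of i.i.d. variables with finite variance, rescaled to have variance one. Their Fisher information is nonincreasing in the number of summands (Artstein et al., 2004). It converges to 1 if it is ever finite (Johnson and Barron, 2004). For uniform summands, this information is $J_m$. ∎

## B Designs That Realize the Parameter Values

Let $Z_i$ be independent of $W_i$ and of all latent variables. The limiting covariance in Assumption 1 is then $C_0$ times the sum of the two one-sided covariance matrices of $(Y_i-\beta_jX_i,X_i)$ in cell $j$. The constant $C_0$ depends only on the local polynomial procedure and the density of $Z_i$ at the cutoff. A binary treatment forces $v_j^2\le C_0/2$, so suppose $v^2<C_0/2$.

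In cell $j$, let always-takers have share $a_j$. Let compliers (defiers, if $\delta_j<0$) have share $|\delta_j|$, and let the remaining units be never-takers. Set

$$Y_i=\beta_jX_i+\xi_j1\{i\text{ is an always-taker}\}+\xi_j'\epsilon_i,$$

where $\epsilon_i$ is an independent standard normal variable. CCE's identifying assumptions hold, and

$$v_j^2=C_0\{a_j(1-a_j)+(a_j+|\delta_j|)(1-a_j-|\delta_j|)\}.$$

For small $\bar\delta$, we can choose $a_j$ bounded away from 0 and 1 so that $v_j=v$.

Taking $\xi_j=0$ gives $\rho_j=0$ with any $\sigma_j$ and $\beta_j$. The designs needed for $R_A$ and for Theorem 3.3 are therefore realized exactly.

Taking $\xi_j'=0$ gives any $\sigma_j$ with $\rho_j=\pm1+O(\bar\delta)$. The maximum defining $R_W$ is therefore realized up to a factor $1-O(\bar\delta)$, uniformly over rules. By rescaling, $M_W(K)$ does not depend on $\bar\delta$. Its expansion thus also holds over actual fuzzy RDDs whenever $\bar\delta=o(1/\log^2K)$.
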